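\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Sw}{\Sigma^\omega}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\ld}{\mathtt{d}}
\newcommand{\Mat}{\mathsf{Mat}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\csep}{\mathsf{csep}}
\newcommand{\post}{\mathsf{post}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\conv}{conv}
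\DeclareMathOperator{\supp}{supp}

\title{Cost of Boolean Decomposition and Complementation\\
in Probabilistic B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic B\"uchi automaton (PBA) defines two languages: the words it
accepts with positive probability (probable semantics) and the words it
accepts with probability one (almost-sure semantics). Chadha, Sistla and
Viswanathan proved that every language of the first kind is a Boolean
combination of languages of the second kind. We determine the worst-case
cost of this theorem up to a factor $O(\sqrt n)$. For a PBA with $n$ states,
$2n$ almost-sure automata with at most $(1+o(1))2^n$ states each suffice,
and one with $\Omega(2^n/\sqrt n)$ states can be necessary however many are
used. Next, we determine the cost of complementation under the probable
semantics up to a polynomial factor: $O(n3^n)$ states suffice and
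$\Omega(3^n/\sqrt n)$ can be necessary. The earlier constructions give
$2^{O(n\log n)}$ for both tasks. Both lower bounds are witnessed by
hierarchical PBAs over four letters, and hold against automata with
arbitrary real transition probabilities.
\end{abstract}

\section{Introduction}

Finite automata on infinite words describe the behaviours of systems that
never halt, and much of their theory concerns the price of passing from one
description to another. For nondeterministic B\"uchi automata with $n$
states, complementation and determinization both cost $2^{\Theta(n\log n)}$
states (see~\cite{Yan08,Sch09}). This paper is about the corresponding
prices when the automaton makes its choices at random.

A probabilistic B\"uchi automaton (PBA)~\cite{BG05} draws each transition
from a distribution that depends on its state and on the input letter. A run
is accepting if it visits a final state infinitely often. The
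\emph{probable semantics} $\cL_{>0}(\cB)$ of a PBA $\cB$ is the set of words
accepted with positive probability, and its \emph{almost-sure semantics}
$\cL_{=1}(\cB)$ is the set of words accepted with probability one. Baier,
Bertrand and Gr\"o\ss er~\cite{BBG08} showed that the languages of the first
kind are closed under complementation. Chadha, Sistla and
Viswanathan~\cite[Theorem~3.1]{CSV11} showed that they are exactly the
Boolean combinations of languages of the second kind. The latter theorem
plays the role of determinization, with almost-sure automata in place of
deterministic ones. Both proofs pass through an automaton with
$2^{O(n\log n)}$ states. We show how far each can be improved.

Our first theme is the Boolean decomposition. The theorem of~\cite{CSV11}
puts no limit on the number of almost-sure automata, which we call the
\emph{components}. One might therefore hope to use many small components in
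place of a few large ones. We prove the following.
\begin{itemize}
\item[(A)] The probable semantics of a PBA with $n$ states is a Boolean
combination of $2n$ components, each with at most
$2^n+\binom{n}{\lfloor n/2\rfloor}$ states (Theorem~\ref{thm:decup}).
\item[(B)] For every odd $n\ge 11$ there is a PBA $\cB_n$, with $n+2$ states
and four letters, such that every Boolean decomposition of
$\cL_{>0}(\cB_n)$ has a component with at least
$\binom{n}{\lfloor n/2\rfloor}=\Omega(2^n/\sqrt n)$ states
(Theorem~\ref{thm:declow}).
\end{itemize}
In (B) the finite number of components, the Boolean formula and the
transition probabilities are all arbitrary. The phenomenon has no
counterpart on finite words. There, exchanging final and non-final states
turns the probable semantics into the complement of an almost-sure
semantics.

Our second theme is complementation under the probable semantics.
\begin{itemize}
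\item[(C)] Every PBA with $n$ states has a complement with at most
$(n+3)3^{n-1}+2^n$ states (Theorem~\ref{thm:compup}).
\item[(D)] Every complement of $\cB_n$ has $\Omega(3^n/\sqrt n)$ states
(Theorem~\ref{thm:complow}).
\end{itemize}
Thus PBAs are exponentially harder to complement than nondeterministic
automata on finite words, but easier than nondeterministic B\"uchi automata.
The automata $\cB_n$ are hierarchical in the sense of~\cite{CSV11}, so (B)
and (D) hold already for the tractable class introduced there, whose
languages are $\omega$-regular. Figure~\ref{fig:results} collects the
bounds.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & Lower bound & Upper bound\\
\hline
Largest component of a decomposition & $\Omega(2^n/\sqrt n)$
 & $(1+o(1))2^n$ $^{(\dagger)}$\\
\hline
Complement & $\Omega(3^n/\sqrt n)$ $^{(\dagger\dagger)}$
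 & $O(n3^n)$ $^{(\dagger)}$\\
\hline
\end{tabular}
\caption{Worst-case numbers of states for an $n$-state PBA over four or more
letters. $^{(\dagger)}$The constructions of~\cite{BBG08,CSV11} give
$2^{O(n\log n)}$. $^{(\dagger\dagger)}$A bound $\Omega(2^n)$ is inherited
from finite words.}
\label{fig:results}
\end{figure}

The upper bounds come from counting how many independent runs can avoid each
other forever. For the lower bounds, the two usual tools are not enough. The
language at the core of our example has a single residual, so prefixes
cannot be told apart. Also, runs of a PBA cannot be spliced infinitely often
without possibly losing all their probability. We instead construct limits
of input words on which the symmetric group acts. On these limits, every
automaton with fewer than $\binom{n}{\lfloor n/2\rfloor}$ states ends up
watching a fixed set of fewer than $n/2$ runs of $\cB_n$
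(Lemma~\ref{lem:track}). We then place an accepting run outside that set.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:probable}
and~\ref{sec:alsure} give the two constructions, Section~\ref{sec:hier}
proves the lower bounds, and Section~\ref{sec:conc} concludes.

\medskip\noindent{\bf Related Work.}
The complementation in~\cite{BBG08} (see also~\cite{BBG09,BGB12}) builds a
probabilistic Rabin automaton that maintains an ordered list of up to $n$
sample runs. The components in~\cite{CSV11} are copies of that automaton
with different final states. We keep the idea of sample runs but do without
the order. The count that replaces it is in the spirit of Blackwell's
decomposition of non-homogeneous Markov chains~\cite{Bla45}. Our use of one
repeated random test resembles the translation from Streett to B\"uchi
acceptance in~\cite{BG05}. L\"oding and Pirogov~\cite{LP20} continue the
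study of the classes in~\cite{CSV11}, with emphasis on expressiveness and
decision problems.

The best earlier lower bound for complementing PBAs that we know follows by
appending $\#^\omega$ to the languages that are hard for nondeterministic
automata on finite words~\cite{Bir93}. We know of no earlier superpolynomial
lower bound on the largest component of a decomposition. For
nondeterministic B\"uchi automata, the cost of complementation is known up
to a polynomial factor~\cite{Yan08,Sch09}, and it is at most $4^n$ for
semi-deterministic ones~\cite{BHS16}. These results concern nondeterministic
complements. Decompositions into arbitrarily many smaller automata have been
studied for intersections of deterministic automata on finite
words~\cite{KM15}.

Two ingredients of our lower bounds come from elsewhere. Subgroups of small
index are a standard tool against symmetric linear programs and symmetric
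circuits~\cite{Yak91,AD17}. In those settings symmetry is assumed, whereas
here it has to be produced. Nested limits of words are used in the study of
the value~1 problem~\cite{FGKO15}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Maps and matrices act on the right, and
distributions are row vectors.

\medskip\noindent{\bf Stochastic matrices.}
We use the following standard facts about a finite stochastic matrix $g$.
Its stationary distributions form a simplex $\Delta(g)$. There is one vertex
for each recurrent class, and its support is that class. The Ces\`aro limit
$g^*=\lim_k\frac1k(g+\dots+g^k)$ exists, is idempotent, and satisfies
$gg^*=g^*g=g^*$ and $\Delta(g^*)=\Delta(g)$. If $g$ is idempotent, then all
its rows lie in $\Delta(g)$, and row $q$ equals the vertex $\nu$ whenever
$q\in\supp\nu$.

\medskip\noindent{\bf Martingales.}
We use L\'evy's zero-one law, Doob's maximal inequality, and the conditional
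Borel--Cantelli lemma~\cite[Chapter~4]{Dur19}. The last says that if
$(\mathcal F_t)$ is a filtration and $A_t\in\mathcal F_t$, then almost
surely infinitely many $A_t$ occur iff
$\sum_t\Pr(A_t\mid\mathcal F_{t-1})=\infty$.

\medskip\noindent{\bf Permutation groups.}
For $X\subseteq[n]$, let $\Sym(X)$ be the group of permutations of $[n]$
that fix every point outside $X$, and let $\Alt(X)$ be its subgroup of even
permutations. If $X$ and $Y$ intersect and have at least three elements
each, then $\Alt(X)$ and $\Alt(Y)$ generate $\Alt(X\cup Y)$. We also need
the following case of~\cite[Theorem~5.2B]{DM96}. The exceptions in that
theorem do not arise for odd $n\ge11$.

\begin{prop}[\cite{DM96}]
\label{prop:dm}
Let $n=2r+1\ge11$. A subgroup of $\Sym([n])$ of index less than
$\binom nr$ contains $\Alt([n]\setminus J)$ for some set $J$ with $|J|<r$.
\end{prop}

\subsection{Probabilistic B\"uchi automata}

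A \emph{PBA} over a finite alphabet $\Sigma$ is a tuple
$\cB=(Q,q_s,Q_f,\delta)$. Here $Q$ is a finite set of states, $q_s\in Q$ is
initial, $Q_f\subseteq Q$ is the set of final states, and $\delta$ assigns
to each letter $x$ a stochastic matrix $\delta_x$ on $Q$. For a finite word
$w$, the matrix $\delta_w$ is the product of the matrices of its letters.
The set $\post(R,w)$ consists of the states reached with positive
probability on $w$ from some state of $R$. A state $q$ is \emph{absorbing}
if $\delta_x(q,q)=1$ for all $x$. An infinite word induces a probability
measure on runs in the usual way, and $\cL_{>0}(\cB)$ and $\cL_{=1}(\cB)$
are as in the introduction.

A PBA is \emph{hierarchical} if its states can be ranked so that no
transition of positive probability lowers the rank and, from each state on
each letter, at most one such transition keeps it. A \emph{finite
probabilistic monitor} (FPM) is a PBA with exactly one non-final state,
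which is absorbing and not initial. This is its \emph{reject} state.

\begin{prop}[{\cite[Lemma~4.2 and its proof]{CSV11}}]
\label{prop:fpm}
For every PBA $\cA$ with $m$ states there is an FPM $\cM$, with $m$ states
besides the reject state, such that
$\cL_{=1}(\cA)=\Sw\setminus\cL_{>0}(\cM)$.
\end{prop}

\section{Probable semantics}
\label{sec:probable}

In this section we characterize the probable semantics by an inequality
between two integers (Lemma~\ref{lem:count}). We then derive the
complementation construction (Theorem~\ref{thm:compup}).

\subsection{Counting runs}

Fix a PBA $\cB=(Q,q_s,Q_f,\delta)$ with $n$ states and a word
$\alpha\in\Sw$. Let $R_t$ be the set of states that have positive
probability after $t$ letters of $\alpha$. A \emph{token} placed on $q$ at
time $t$ is a random run that starts in $q$ and reads the rest of $\alpha$.
Different tokens move independently. Two tokens \emph{meet} if they are in
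the same state at the same time. Let $v_t(q)$ be the probability that a
token placed on $q$ at time $t$ is accepting. A token that is in $q$ at time
$t$ is \emph{high} at that time if $v_t(q)>\frac12$, and \emph{low}
otherwise. A high token and a low token are in different states.

\begin{lem}
\label{lem:levy}
\begin{enumerate}
\item[(1)] Almost surely, a rejecting token is low from some time on.
\item[(2)] If $\alpha\in\cL_{>0}(\cB)$, then for every sufficiently large
$t$ there is $q\in R_t$ such that a token placed on $q$ at time $t$ stays
high forever with probability at least $\frac12$.
\end{enumerate}
\end{lem}
\begin{proof}
For a token $(X_t)$, the process $v_t(X_t)$ is a martingale. By L\'evy's
law it converges almost surely to $1$ if the token is accepting and to $0$
otherwise. This gives (1). If $\alpha\in\cL_{>0}(\cB)$, then the token
placed on $q_s$ at time $0$ has limit $1$ with positive probability. So for
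all large $t$ some $q\in R_t$ has $v_t(q)\ge\frac34$. For a token placed
there, the nonnegative martingale $1-v$ starts at a value at most $\frac14$.
By the maximal inequality it reaches $\frac12$ with probability at most
$\frac12$.
\end{proof}

\begin{defi}
Let $S\subseteq R_t$, and place one token on each element of $S$ at time
$t$. The set $S$ is \emph{separated} at time $t$ if, with positive
probability, no two of these tokens ever meet. It is \emph{cleanly
separated} at time $t$ if, with positive probability, no two of them meet
and none visits $Q_f$. Let $\sep(\alpha)$ and $\csep(\alpha)$ be the largest
sizes of a separated and of a cleanly separated set, over all times.
\end{defi}

We have $0\le\csep(\alpha)\le\sep(\alpha)\le n$, and both properties pass to
subsets. We shall use the Markov property in the following form, which we
call \emph{restarting}. Suppose that, with positive probability, the tokens
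of $S$ never meet and their trajectories from time $t'\ge t$ on have a
certain property. Then the same holds for tokens placed at time $t'$ on some
$S'\subseteq R_{t'}$ with $|S'|=|S|$. In particular, both maxima are
attained at all sufficiently late times.

\begin{lem}
\label{lem:count}
$\alpha\in\cL_{>0}(\cB)$ iff $\csep(\alpha)<\sep(\alpha)$.
\end{lem}
\begin{proof}
$(\Rightarrow)$ Take a cleanly separated set of size $\csep(\alpha)$. By
Lemma~\ref{lem:levy}(1) and restarting, for every large $t$ there is a set
$S\subseteq R_t$ of this size whose tokens, with positive probability, never
meet and are always low. Let $q\in R_t$ be as in Lemma~\ref{lem:levy}(2).
Then $q\notin S$, and $S\cup\{q\}$ is separated at time $t$.

$(\Leftarrow)$ Suppose $\alpha\notin\cL_{>0}(\cB)$. Then a token placed in
$R_t$ at time $t$ almost surely visits $Q_f$ only finitely often. So the
tokens of a separated set, with positive probability, never meet and avoid
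$Q_f$ from some fixed time $t'$ on. Restarting at $t'$ gives a cleanly
separated set of the same size. Hence $\csep(\alpha)=\sep(\alpha)$.
\end{proof}

\subsection{Complementation}

The complement automaton guesses a cleanly separated set. It then checks,
with one extra token at a time, that the set cannot be enlarged.

\begin{thm}
\label{thm:compup}
For every PBA $\cB$ with $n$ states there is a PBA $\cC$ with at most
$(n+3)3^{n-1}+2^n$ states such that
$\cL_{>0}(\cC)=\Sw\setminus\cL_{>0}(\cB)$. If $\cB$ has rational transition
probabilities, then so does $\cC$, and $\cC$ is computable from $\cB$.
\end{thm}
\begin{proof}
The states of $\cC$ are
\begin{itemize}
\item a \emph{waiting} state $R$ for each nonempty $R\subseteq Q$, with
$\{q_s\}$ initial;
\item the triples $(R,S,p)$ with $S\subseteq R\subseteq Q$,
$R\neq\emptyset$ and $p\in(R\setminus S)\cup\{\star\}$;
\item an absorbing sink.
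\end{itemize}
There are at most $(2^n-1)+(n3^{n-1}+3^n)+1$ of them. The final states are
the triples with $p=\star$. We call the third coordinate the \emph{probe}.

To define the transitions on a letter $x$, put $R'=\post(R,x)$. From the
waiting state $R$, with probability $\frac12$ go to the waiting state $R'$.
Otherwise go to $(R',S,\star)$ for a uniformly random $S\subseteq R'$.

From $(R,S,p)$, move the elements of $S$ one step as independent tokens,
obtaining a set $S'$. If $S\cap Q_f\ne\emptyset$ or two tokens meet, go to
the sink. Otherwise draw $p'$ independently, from $\delta_x(p,\cdot)$ if
$p\in Q$ and uniformly from $R'$ if $p=\star$. Go to $(R',S',p')$ if
$p'\notin S'$, and to $(R',S',\star)$ if $p'\in S'$.

Suppose $\alpha\notin\cL_{>0}(\cB)$. By Lemma~\ref{lem:count}, some set $S$
of size $\sep(\alpha)$ is cleanly separated at a time $t\ge1$. With positive
probability $\cC$ picks $S$ at time $t$ and never enters the sink. Almost
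every such run is accepting. If not, there would be a time $t'$ and a triple
$(R_{t'},S',p)$, with $|S'|=|S|$ and $p\ne\star$, from which $\cC$ has
positive probability of avoiding both the sink and $\star$ forever. Then
$S'\cup\{p\}$ would be a separated set of size $\sep(\alpha)+1$. Hence
$\alpha\in\cL_{>0}(\cC)$.

Suppose $\alpha\in\cL_{>0}(\cB)$. Runs that wait forever or enter the sink
are rejecting. The tokens of $S$ do not depend on the probe, so we may
condition on the time of the guess, on $S$, and on the entire trajectories
of its tokens. If the sink is avoided, these tokens are rejecting, so almost
surely they are all eventually low. By Lemma~\ref{lem:levy}(2), after each
sufficiently late occurrence of $\star$ the new probe stays high forever
with conditional probability at least $\frac1{2n}$. In that case $\star$
never occurs again. So $\star$ almost surely occurs only finitely often, and
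$\alpha\notin\cL_{>0}(\cC)$.
\end{proof}

\section{Almost-sure semantics}
\label{sec:alsure}

Almost-sure automata can test upper bounds on each of the two integers in
Lemma~\ref{lem:count}. This gives a decomposition that uses neither Rabin
automata nor complementation.

\begin{thm}
\label{thm:decup}
For every PBA $\cB$ with $n$ states there are PBAs $\cA_k$ and $\cA'_k$, for
$1\le k\le n$, each with at most $2^n+\binom nk$ states, such that
\[
\cL_{>0}(\cB)=\bigcup_{k=1}^n
\bigl(\cL_{=1}(\cA'_k)\setminus\cL_{=1}(\cA_k)\bigr).
\]
If $\cB$ has rational transition probabilities, then so do these automata,
and they are computable from $\cB$.
\end{thm}
\begin{proof}
The automaton $\cA_k$ has a waiting state for each nonempty $R\subseteq Q$,
a \emph{running} state for each $k$-element set $S\subseteq Q$, and an
absorbing sink. The sink is its only final state, and the waiting state
$\{q_s\}$ is initial. From the waiting state $R$ on letter $x$, with
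probability $\frac12$ it goes to the waiting state $R'=\post(R,x)$.
Otherwise it goes to a uniformly random running state $S\subseteq R'$, or to
the sink if $|R'|<k$. In a running state it moves the $k$ tokens
independently, and it goes to the sink if two of them meet. The automaton
$\cA'_k$ is the same, except that it also goes to the sink from every
running state that intersects $Q_f$.

Waiting forever has probability zero. So $\cA_k$ rejects $\alpha$ with
positive probability iff some $k$-element set is separated at a time
$t\ge1$. Hence $\cL_{=1}(\cA_k)=\{\alpha\mid\sep(\alpha)<k\}$, and likewise
$\cL_{=1}(\cA'_k)=\{\alpha\mid\csep(\alpha)<k\}$. Now apply
Lemma~\ref{lem:count}.
\end{proof}

\section{Hierarchical PBAs}
\label{sec:hier}

We now exhibit one family of hierarchical PBAs which shows that, up to
polynomial factors,
\begin{itemize}
\item the complement of Theorem~\ref{thm:compup} is optimal
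(Theorem~\ref{thm:complow}), and
\item the size of the components in Theorem~\ref{thm:decup} is optimal
(Theorem~\ref{thm:declow}).
\end{itemize}

From now on $\Sigma=\{\la,\lb,\lc,\ld\}$ and $n\ge2$. The elements of $[n]$
are called \emph{positions}, and the letters act on them as follows.
\begin{itemize}
\item $\la$ acts as the cycle $(1\,2\cdots n)$, and $\lb$ as the
transposition $(1\,2)$.
\item $\lc$ sends $1$ to $2$ and fixes every other position.
\item $\ld$ acts as the identity.
\end{itemize}
Write $i\cdot w$ for the image of $i$ under a finite word $w$. A word
\emph{marks} $i$ once for each of its prefixes $v\ld$ with $i\cdot v=1$.
Thus $\la$ and $\lb$ shuffle the positions, $\lc$ merges two of them, and
$\ld$ marks whatever is at position $1$. Let
\[
\sK_n=\{\alpha\in\Sw\mid\text{some suffix of $\alpha$ marks some position
infinitely often}\}.
\]
Membership in $\sK_n$ is unaffected by adding or removing a finite prefix.

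\begin{defi}
The PBA $\cB_n$ has states $\{q_s,q_f\}\cup[n]$, where $q_s$ is initial and
$q_f$ is the only final state. From $q_s$, the letter $\lc$ leads to $q_s$
or to $1$, with probability $\frac12$ each, and the other letters lead to
$q_s$. From a position $i$, a letter $x$ leads to $i\cdot x$, except that
$\ld$ leads from $1$ to $q_f$. The state $q_f$ has the same outgoing
transitions as $1$. We put $\sL_n=\cL_{>0}(\cB_n)$.
\end{defi}

Giving $q_s$ rank $0$ and all other states rank $1$ shows that $\cB_n$ is
hierarchical. Let $\Act(u)$ be the set of positions that have positive
probability after $u$, counting $q_f$ as position $1$. It is empty for the
empty word, and
\[
\Act(u\lc)=(\Act(u)\cdot\lc)\cup\{1\},\qquad
\Act(ux)=\Act(u)\cdot x\quad(x\ne\lc).
\]
Every subset of $[n]$ has the form $\Act(u)$. Indeed, $\la$ and $\lb$
generate all permutations, and $\lc$ adds one element when $1$ is absent.

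A word belongs to $\sL_n$ iff it can be written $u\gamma$ where $\gamma$
marks an element of $\Act(u)$ infinitely often. If $\Act(u)=[n]$, then the
same holds for every extension of $u$, and so $u\gamma\in\sL_n$ iff
$\gamma\in\sK_n$.

\subsection{Behaviour of small automata}
\label{sec:small}

In this subsection $n=2r+1\ge11$ and $N=\binom nr$. We fix a finite set $Q$
with stochastic matrices $\delta_x$, $x\in\Sigma$, and assume that it is
\emph{small}. This means that $Q$ is a disjoint union of parts, each closed
under all transitions and each having fewer than $N$ non-absorbing states.
The number of parts is arbitrary. Initial and final states play no role yet.

For $U\subseteq\Sigma^*$, let $\Mat(U)$ be the closed convex hull of
$\{\delta_w\mid w\in U\}$. Then $\Mat(U)\Mat(U')\subseteq\Mat(UU')$. All
these matrices are stochastic, preserve the parts, and fix the absorbing
states. We shall compute with such matrices, and return to words by the next
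lemma. Say that a word $w$ \emph{$\varepsilon$-follows} a matrix $g$ if,
from every state $q$, reading $w$ leads with probability at least
$1-\varepsilon$ into the support of row $q$ of $g$.

\begin{lem}
\label{lem:approx}
Let $g\in\Mat(U)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(1)] There is a random word $\xi$, with finitely many possible values,
all in $U$, such that each row of $\mathbb E\,\delta_\xi$ is within
$\ell_1$-distance $\varepsilon$ of the same row of $g$.
\item[(2)] Some $w\in U$ $\varepsilon$-follows $g$. Given one pair $(q,q')$
with $g(q,q')>0$, we can also require $\delta_w(q,q')>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) restates the definition. For (2), the closure of
$\{\delta_w\mid w\in U\}$ is a compact subset of a finite-dimensional space,
so its convex hull is closed. Hence $g$ is a finite convex combination, with
positive coefficients, of matrices in that closure. Each of them vanishes
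wherever $g$ does, and one of them is positive at the given pair.
Approximate that matrix by some $\delta_w$.
\end{proof}

\noindent{\bf Permutations.}
For $\pi\in\Sym([n])$, let $U_\pi$ be the set of words over $\{\la,\lb\}$
that act as $\pi$. Two words in $U_\pi$ can have quite different matrices.
A standard argument about compact semigroups nevertheless gives a group
action in the limit.

\begin{lem}
\label{lem:group}
There are matrices $\hat\pi\in\Mat(U_\pi)$, for $\pi\in\Sym([n])$, such that
$\hat\pi\hat\sigma=\widehat{\pi\sigma}$ for all $\pi$ and $\sigma$.
\end{lem}
\begin{proof}
The set $M=\Mat(U_{\mathrm{id}})$ is a compact convex semigroup containing
the identity matrix. Let $e$ be an idempotent of least rank in $M$, and let
$g\in eMe$. Then $g^*$ is an idempotent in $M$ with $eg^*=g^*e=g^*$. Its row
space is contained in that of $e$, and by minimality the two are equal.
Since $g^*$ fixes its row space, $eg^*=e$. Therefore $g^*=e$ and
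$g=ge=gg^*=e$. Thus $eMe=\{e\}$.

Now let $g,g'\in e\Mat(U_\pi)e$, and pick $h\in e\Mat(U_{\pi^{-1}})e$. Then
$gh=hg'=e$, so $g=ghg'=g'$. Let $\hat\pi$ be the unique element of
$e\Mat(U_\pi)e$. The product rule follows from uniqueness.
\end{proof}

\noindent{\bf Merges and marks.}
For $i\ne j$, let $C_{ij}$ be the set of words over $\{\la,\lb,\lc\}$ that
send $i$ to $j$ and fix every other position. Let $D_i$ be the set of words
over $\{\la,\lb,\ld\}$ that act as the identity and mark $i$ but no other
position. Define two families of matrices.
\begin{itemize}
\item $c_{ij}\in\Mat(C_{ij})$ is the average of
$\hat\sigma\delta_{\lc}\hat\theta$ over all pairs of permutations
$(\sigma,\theta)$ for which the composite map $\sigma\lc\theta$ sends $i$ to
$j$ and fixes every other position.
\item $d_i\in\Mat(D_i)$ is the average of
$\hat\sigma\delta_{\ld}\widehat{\sigma^{-1}}$ over all $\sigma$ with
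$i\sigma=1$.
\end{itemize}
Reindexing the averages gives, for every permutation $\pi$,
\begin{equation}
\label{eq:equiv}
c_{ij}\hat\pi=\hat\pi\,c_{i\pi,j\pi},\qquad d_i\hat\pi=\hat\pi\,d_{i\pi}.
\end{equation}
Merging $j$ into $i$ and then exchanging the two positions is the same map
as merging $i$ into $j$. So reindexing also gives
\begin{equation}
\label{eq:swap}
c_{ij}=c_{ji}\hat\tau,\qquad\text{where }\tau=(i\,j).
\end{equation}

\medskip\noindent{\bf Levels.}
We now mark and empty the positions $1,\dots,r$ repeatedly, each on a much
slower time scale than the one before. For $0\le\ell\le r$ put
$P_\ell=\{\ell+1,\dots,n\}$. Let $H_\ell$ be the set of words that send all
of $[n]$ into $P_\ell$, fix each position of $P_\ell$, and mark no position
of $P_\ell$. The \emph{moves of level $\ell$} are the $n-\ell$ matrices
$d_{\ell+1}$ and $c_{\ell+1,j}$, for $j\in P_{\ell+1}$. Let $A_\ell$ be
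their average, and define
\[
f_0=\widehat{\mathrm{id}},\qquad T_\ell=f_\ell A_\ell f_\ell,\qquad
f_{\ell+1}=T_\ell^*\quad(0\le\ell<r).
\]
Each $f_\ell$ is idempotent, and
$f_\ell f_{\ell+1}=f_{\ell+1}f_\ell=f_{\ell+1}$.

\begin{lem}
\label{lem:levels}
The matrix $f_\ell$ belongs to $\Mat(H_\ell)$ and commutes with $\hat\pi$
for every $\pi\in\Sym(P_\ell)$.
\end{lem}
\begin{proof}
Both assertions hold for $\ell=0$. Assume them for $\ell$. If
$\pi\in\Sym(P_{\ell+1})$, then $\hat\pi$ commutes with $A_\ell$
by~\eqref{eq:equiv}. So it commutes with $T_\ell$ and with $f_{\ell+1}$.

Expand $T_\ell^k$ as an average of $(n-\ell)^k$ products. Each product lies
in $\Mat(U)$, where $U$ is a concatenation of sets of the forms $H_\ell$,
$D_{\ell+1}$ and $C_{\ell+1,j}$, beginning with $H_\ell$. The first factor
sends $[n]$ into $P_\ell$. Every factor maps $P_\ell$ into itself, and fixes
the positions of $P_{\ell+1}$ without marking them. A factor $C_{\ell+1,j}$
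sends $P_\ell$ into $P_{\ell+1}$. Hence $U\subseteq H_{\ell+1}$ unless all
$k$ moves are $d_{\ell+1}$. That single product has weight
$(n-\ell)^{-k}$, which tends to $0$. As $\Mat(H_{\ell+1})$ is closed and
convex, it contains $T_\ell^*$.
\end{proof}

Let $V_\ell$ be the set of vertices of $\Delta(f_\ell)$. By
Lemmas~\ref{lem:group} and~\ref{lem:levels}, the group $\Sym(P_\ell)$ acts
affinely on this simplex by $\nu\mapsto\nu\hat\pi$. So it permutes $V_\ell$.

For $\nu\in V_\ell$, the distribution $\nu T_\ell$ is a unique convex
combination of $V_\ell$. The coefficients define a Markov chain on $V_\ell$,
whose stationary distributions correspond to the points of
$\Delta(T_\ell)=\Delta(f_{\ell+1})$. So each $\mu\in V_{\ell+1}$ is a convex
combination, with positive coefficients, of the members of one recurrent
class $E(\mu)\subseteq V_\ell$. We record three consequences.
\begin{itemize}
\item[(E1)] If $\nu\in E(\mu)$ and $g$ is a move of level $\ell$, then
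$\nu gf_\ell\in\conv E(\mu)$. This holds because the class is closed and $g$
has positive weight in $A_\ell$.
\item[(E2)] If $\lambda\in\conv E(\mu)$, then $\lambda f_{\ell+1}=\mu$,
because $\supp\lambda\subseteq\supp\mu$.
\item[(E3)] If $\pi\in\Sym(P_{\ell+1})$ fixes some $\nu\in E(\mu)$, then it
fixes $\mu$. Indeed,
$\mu\hat\pi=\nu f_{\ell+1}\hat\pi=\nu\hat\pi f_{\ell+1}=\mu$.
\end{itemize}

\begin{defi}
A vertex $\nu\in V_\ell$ \emph{tracks} a set $J\subseteq P_\ell$ (at level
$\ell$) if $|J|\le r-1$ and
\[
\nu d_sf_\ell=\nu\quad\text{and}\quad\nu c_{sj}f_\ell=\nu
\qquad\text{for all }s\in P_\ell\setminus J,\ j\in P_\ell\setminus\{s\}.
\]
\end{defi}

In other words, marking a position outside $J$, or merging it into another
position, leaves no lasting trace. The next lemma shows that a tracked
position is carried along when it is merged into an untracked one.

\begin{lem}
\label{lem:move}
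Let $\nu\in V_\ell$ track $J$, and let $i\in J$, $j\in P_\ell\setminus J$
and $\tau=(i\,j)$. Then $\nu c_{ij}f_\ell=\nu\hat\tau$, and this vertex
tracks $(J\setminus\{i\})\cup\{j\}$.
\end{lem}
\begin{proof}
By~\eqref{eq:swap} and Lemma~\ref{lem:levels},
$\nu c_{ij}f_\ell=\nu c_{ji}f_\ell\hat\tau=\nu\hat\tau$. This vertex tracks
$J\tau$ by~\eqref{eq:equiv} and Lemma~\ref{lem:levels}.
\end{proof}

Both lower bounds rest on the following lemma. It is the only place where
smallness is used.

\begin{lem}
\label{lem:track}
Every vertex in $V_r$ tracks some set.
\end{lem}
\begin{proof}
Call $X\subseteq P_\ell$ a \emph{free set} of $\nu\in V_\ell$ if $|X|=r+2$
and $\Alt(X)$ fixes $\nu$. Since $|P_r|=r+1$, there are no free sets at
level $r$. So it suffices to prove the following.

\medskip\noindent{\bf Claim:} For $0\le\ell\le r$, every vertex in $V_\ell$
has a free set or tracks some set.

\medskip\noindent{\bf Proof of the claim:} We use induction on $\ell$.

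\smallskip\noindent{\bf Base Case.}
Point masses on absorbing states are fixed by the whole group. The other
vertices in $V_0$ have disjoint supports made of non-absorbing states, and
each orbit stays within one part of $Q$. So every orbit has fewer than $N$
elements. By Proposition~\ref{prop:dm}, every stabilizer contains $\Alt(X)$
for a set $X$ of size $n-(r-1)=r+2$.

\smallskip\noindent{\bf Induction Step.}
Let $\ell<r$ and $\mu\in V_{\ell+1}$. Write $E=E(\mu)$ and $i=\ell+1$.

\smallskip\noindent\emph{Case 1: some $\nu\in E$ tracks a set $J$.}
If $i\in J$, choose $j\in P_{\ell+1}\setminus J$, which is possible because
$|P_{\ell+1}|\ge r+1$. By Lemma~\ref{lem:move} and (E1), $\nu c_{ij}f_\ell$
is a member of $E$ that tracks a set omitting $i$. So we may assume
$i\notin J$. Then $\nu T_\ell=\nu$, whence $E=\{\nu\}$ and $\mu=\nu$.
Multiplying the equations in the definition of tracking by $f_{\ell+1}$
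shows that $\mu$ tracks $J$ at level $\ell+1$.

\smallskip
In the remaining cases every $\nu\in E$ has a free set. Fix one, $X_\nu$,
for each $\nu$.

\smallskip\noindent\emph{Case 2: some $X_\nu$ omits $i$.}
By (E3), this is a free set of $\mu$.

\smallskip\noindent\emph{Case 3: all $X_\nu$ contain $i$, and two of them
differ.}
Removing $i$ from these two gives distinct sets $Y,Y'\subseteq P_{\ell+1}$
of size $r+1$. They intersect, since $|P_{\ell+1}|\le2r$. By (E3), both
$\Alt(Y)$ and $\Alt(Y')$ fix $\mu$, and hence so does $\Alt(Y\cup Y')$. As
$|Y\cup Y'|\ge r+2$, the vertex $\mu$ has a free set.

\smallskip\noindent\emph{Case 4: all $X_\nu$ equal one set $X$ containing
$i$.}
Put $J=P_\ell\setminus X$. This is a subset of $P_{\ell+1}$ of size
$r-1-\ell$, and we show that $\mu$ tracks it. Let
$s\in P_{\ell+1}\setminus J$ and $j\in P_{\ell+1}\setminus\{s\}$. Then
$s\in X$, so we can choose $\pi\in\Alt(X)$ with $i\pi=s$. The position
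$j'=j\pi^{-1}$ lies in $P_\ell\setminus\{i\}$, so $c_{ij'}$ is a move of
level $\ell$. The matrix $\hat\pi$ fixes $\conv E$ pointwise. Therefore,
by~\eqref{eq:equiv} and (E1),
\[
\mu c_{sj}f_\ell=\mu\hat\pi c_{sj}f_\ell=\mu c_{ij'}f_\ell\hat\pi\in\conv E.
\]
By (E2), $\mu c_{sj}f_{\ell+1}=\mu c_{sj}f_\ell f_{\ell+1}=\mu$. The same
computation with $d_s$ and $d_i$ gives $\mu d_sf_{\ell+1}=\mu$.
\end{proof}

From here on we write $f=f_r$, $P=P_r$ and $H=H_r$, and ``vertex'' means an
element of $V_r$. The words in $H$ are nonempty. We shall use two
observations.
\begin{itemize}
\item[(H1)] No word in $\Sigma^*H^\omega$ belongs to $\sK_n$. Wherever a
suffix starts, the next complete block from $H$ sends every position into
$P$, and no later block marks it.
\item[(H2)] For $s\in P$, every word in $HD_sH$ fixes and marks $s$, and
$fd_sf\in\Mat(HD_sH)$.
\end{itemize}

\subsection{Probable semantics}

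We first treat the complement of $\sK_n$. It is convenient here to allow a
PBA to start from a distribution on its states.

\begin{lem}
\label{lem:core}
Let $n=2r+1\ge11$. A PBA $\cC$, with any initial distribution, that
satisfies $\cL_{>0}(\cC)=\Sw\setminus\sK_n$ has at least $\binom nr$
non-absorbing states.
\end{lem}
\begin{proof}
Suppose not. Then Section~\ref{sec:small} applies to the states of $\cC$.
For $t\ge1$, choose $y_t\in H$ that $2^{-t}$-follows $f$. By (H1), $\cC$
accepts $y_1y_2\cdots$ with positive probability.

Let $X_t$ be its state after $y_1\cdots y_t$. By the Borel--Cantelli lemma,
almost surely $f(X_{t-1},X_t)>0$ for all large $t$. In that case $X_t$
eventually stays in the support of one vertex. So there is a vertex $\nu$,
with support $S$, such that with positive probability the run is accepting
and $X_t\in S$ for all large $t$. In particular, some finite word $u$ leads
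to $S$ with positive probability.

Let $p_t(q)$ be the probability of entering a final state at some step while
reading $y_t$ from $q$. There must be a state $q_0\in S$ with
\[
\sum_t p_t(q_0)=\infty .
\]
Otherwise, by the Borel--Cantelli lemma again, almost every run with
$X_t\in S$ for all large $t$ would be rejecting.

By Lemma~\ref{lem:track}, $\nu$ tracks a set $J$. Choose
$s\in P\setminus J$. For $q\in S$, row $q$ of $fd_sf$ is $\nu d_sf=\nu$. By
(H2) and Lemma~\ref{lem:approx}(1), there are independent random words
$\xi_t\in HD_sH$ such that, for all $q\in S$,
\[
\mathbb E\,\delta_{\xi_t}(q,S)\ge1-2^{-t},\qquad
\mathbb E\,\delta_{\xi_t}(q,q_0)\ge\nu(q_0)/2 .
\]
Run $\cC$ on the random word $u\,\xi_1y_1\,\xi_2y_2\cdots$, and call
$\xi_ty_t$ its $t$-th round. Each round fixes and marks $s$, so every value
of this word lies in $\sK_n$.

Take probabilities over both the word and the run. If round $t$ starts in
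$S$, then, given the past, it ends in $S$ with probability at least
$(1-2^{-t})^2$. It also enters a final state with probability at least
$\nu(q_0)p_t(q_0)/2$. By the first bound, with positive probability all
rounds start in $S$. By the second bound and the conditional Borel--Cantelli
lemma, the run is almost surely accepting on that event. By Fubini's
theorem, $\cC$ accepts some word of $\sK_n$ with positive probability. This
is a contradiction.
\end{proof}

A complement of $\cB_n$ has to solve this problem on every possible set
$\Act(u)$. We show that it needs different states for different sets.

\begin{thm}
\label{thm:complow}
Every PBA $\cC$ with $\cL_{>0}(\cC)=\Sw\setminus\cL_{>0}(\cB_n)$ has at
least
\[
\frac12\sum_{\substack{11\le m\le n\\ m\text{ odd}}}
\binom nm\binom{m}{\lfloor m/2\rfloor}
\ \ge\ \Bigl(\frac18-o(1)\Bigr)\frac{3^n}{\sqrt n}
\]
states.
\end{thm}
\begin{proof}
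Let $R\subseteq[n]$ have odd size $m\ge11$. List its elements as
$i_1,\dots,i_m$, thereby identifying $R$ with $[m]$. We define a word
$\varphi_R(x)$ for each letter $x$. For $x\in\{\la,\lb\}$, start with a word
over $\{\la,\lb\}$ that acts on $R$ as $x$ acts on $[m]$ and fixes the other
positions. For $x\in\{\lc,\ld\}$, start with a word in
$U_\sigma\,x\,U_{\sigma^{-1}}$, where $i_1\sigma=1$ and $i_2\sigma=2$. In
all four cases, append one word from $D_i$ for each $i\notin R$. Extend
$\varphi_R$ to words letter by letter. The construction has three
properties.
\begin{enumerate}
\item[(a)] Each $\varphi_R(x)$ fixes and marks every position outside $R$.
\item[(b)] If $\Act(u)=R$, then $\Act(u\varphi_R(x))=R$. The reason is that
$\lc$ is read only when positions $1$ and $2$ both have positive
probability.
\item[(c)] If $\Act(u)=R$, then $u\varphi_R(\gamma)\in\sL_n$ iff
$\gamma\in\sK_m$. This follows from (b), since $\varphi_R(x)$ moves and
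marks the positions of $R$ exactly as $x$ moves and marks those of $[m]$.
\end{enumerate}

Let $Q_R$ be the set of states $q$ of $\cC$ such that
\begin{enumerate}
\item[(i)] some word $u$ with $\Act(u)=R$ leads to $q$ with positive
probability, and
\item[(ii)] from $q$, some word of the form $\varphi_R(\gamma)$ is accepted
with positive probability.
\end{enumerate}

\noindent{\bf Claim:} The sets $Q_R$ are pairwise disjoint, and
$2|Q_R|\ge\binom{m}{\lfloor m/2\rfloor}$.

\medskip\noindent{\bf Proof of the claim:}
Suppose $q\in Q_R\cap Q_{R'}$ with $R\ne R'$, say $R'\not\subseteq R$. Take
$u'$ from (i) for $R'$, and $\gamma$ from (ii) for $R$. Then $\cC$ accepts
$u'\varphi_R(\gamma)$ with positive probability. But by (a),
$\varphi_R(\gamma)$ marks a position of $R'\setminus R\subseteq\Act(u')$
infinitely often. So $u'\varphi_R(\gamma)\in\sL_n$, a contradiction.

For the size bound, fix $u$ with $\Act(u)=R$. We build a PBA $\cC_R$ whose
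states are $Q_R\times\{0,1\}$ and a non-final absorbing sink. It starts from
the distribution of $\cC$ after $u$, with bit $0$. On a letter $x$ it
simulates $\cC$ on $\varphi_R(x)$, and the new bit records whether a final
state was entered along the way. The states with bit $1$ are final. A state
outside $Q_R$, at the start or at the end of a simulated word, is replaced
by the sink.

By (b), every replaced state satisfies (i), so it violates (ii). Hence the
replacement does not change acceptance probabilities, and $\cC_R$ accepts
$\gamma$ with the same probability as $\cC$ accepts $u\varphi_R(\gamma)$. By
(c), $\cL_{>0}(\cC_R)=\Sw\setminus\sK_m$. Lemma~\ref{lem:core} now gives the
bound. {\bf (End of the claim.)}

\medskip
Summing over $R$ gives the first expression in the theorem. For the
estimate, use $\binom m{\lfloor m/2\rfloor}\ge2^m/(2\sqrt n)$ and
\[
\sum_{m\text{ odd}}\binom nm2^m=\frac{3^n-(-1)^n}{2}.
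\]
The terms with $m\le9$ contribute only $O(n^9)$ to the last sum.
\end{proof}

\subsection{Almost-sure semantics}

In Lemma~\ref{lem:core} it was enough to find a position that one vertex
does not track. A Boolean combination can have so many components that
together they track every position. We use Lemma~\ref{lem:move} to draw all
of them away from one position before that position is marked.

\begin{thm}
\label{thm:declow}
Let $n=2r+1\ge11$. Let $\cA_1,\dots,\cA_k$ be any finite family of PBAs,
each with fewer than $\binom nr$ states. Then there are words
$\alpha\in\sL_n$ and $\beta\notin\sK_n$ such that
\[
\alpha\in\cL_{=1}(\cA_i)\iff\beta\in\cL_{=1}(\cA_i)
\qquad\text{for all }i\in[k].
\]
Consequently, neither $\sL_n=\cL_{>0}(\cB_n)$ nor $\sK_n$ is a Boolean
combination of the languages $\cL_{=1}(\cA_i)$.
\end{thm}
\begin{proof}
The last sentence follows from the rest because $\sL_n\subseteq\sK_n$.

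Let $\cM_i$ be the FPM that Proposition~\ref{prop:fpm} gives for $\cA_i$.
The disjoint union of the $\cM_i$ is small, so Section~\ref{sec:small}
applies to it. Fix a position $s\in P$. Call a vertex \emph{proper} if it is
not the point mass on a reject state. The support of a proper vertex
contains no reject state. Let $Z$ be the union of the supports of the proper
vertices. Let $W\subseteq Z$ be the union of the supports of those proper
vertices that track a set omitting $s$.

Suppose $q\in\supp\nu$, where $\nu$ tracks a set omitting $s$. Then row $q$
of each of the matrices
\begin{equation}
\label{eq:three}
f,\qquad fd_sf,\qquad fc_{sj}f\quad(j\in P\setminus\{s\})
\end{equation}
equals $\nu$. This gives the following property.
\begin{itemize}
\item[$(*)$] A word that $\varepsilon$-follows a matrix in~\eqref{eq:three}
leads from any state of $W$ into $W$ with probability at least
$1-\varepsilon$.
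\end{itemize}

For a finite word $u$, let $I(u)$ be the set of indices $i$ such that
$\cM_i$ is in $W$ with positive probability after reading $u$. Among the
words with $\Act(u)=[n]$, choose $u$ for which $|I(u)|$ is largest. Then no
extension $u'$ of $u$ has $I(u')\supsetneq I(u)$.

By Lemma~\ref{lem:approx}(2), for each $t\ge1$ there is $x_t\in HD_sH$ that
$2^{-t}$-follows $fd_sf$, and there is $y_t\in H$ that $2^{-t}$-follows $f$.
Put
\[
\alpha=u\,x_1x_2\cdots,\qquad\beta=u\,y_1y_2\cdots .
\]
Then $\alpha\in\sL_n$ by (H2), and $\beta\notin\sK_n$ by (H1). By
Proposition~\ref{prop:fpm}, the theorem follows from the next claim.

\medskip\noindent{\bf Claim:} For $\gamma\in\{\alpha,\beta\}$ and
$i\in[k]$, we have $\gamma\in\cL_{>0}(\cM_i)$ iff $i\in I(u)$.

\medskip\noindent{\bf Proof of the claim:}
Let $u_t$ be the prefix of $\gamma$ consisting of $u$ and the first $t$
blocks. Suppose $i\in I(u)$. Since $\prod_{t\ge1}(1-2^{-t})>0$, property
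$(*)$ shows that with positive probability $\cM_i$ is in $W$ after every
$u_t$. Such runs never reach the reject state, so
$\gamma\in\cL_{>0}(\cM_i)$. We have also shown that $I(u)\subseteq I(u_t)$.
By the choice of $u$, it follows that $I(u_t)=I(u)$ for all $t$.

Conversely, suppose that $\cM_i$ accepts $\gamma$ with probability $p>0$,
and choose $t$ with $2^{-t}<p$. All rows of $f$ and of $fd_sf$ lie in
$\Delta(f)$. So after $u_t$ the monitor is in $Z$ or in its reject state
with probability at least $1-2^{-t}$. It is in the reject state with
probability at most $1-p$. Hence some state $q\in Z$ of $\cM_i$ has positive
probability after $u_t$. Let $\nu$ be the vertex whose support contains $q$.
By Lemma~\ref{lem:track}, it tracks a set $J$.

If $s\notin J$, then $q\in W$, and so $i\in I(u_t)=I(u)$.

If $s\in J$, choose $j\in P\setminus J$ and let $\tau=(s\,j)$. By
Lemma~\ref{lem:move}, row $q$ of $fc_{sj}f$ is the vertex $\nu\hat\tau$,
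which tracks a set omitting $s$. This vertex is proper, because $\hat\tau$
permutes the vertices and fixes those that are not proper. So any $q'$ in
its support lies in $W$. By Lemma~\ref{lem:approx}(2), some word $w$
$\frac12$-follows $fc_{sj}f$ and has $\delta_w(q,q')>0$. Then
$i\in I(u_tw)$, and $I(u)\subseteq I(u_tw)$ by $(*)$. The choice of $u$
forces $i\in I(u)$.
\end{proof}

\begin{rem}
For $\sK_n$, the bound of Theorem~\ref{thm:declow} is exact to within two
states. Let $F_k$ be the set of words with a suffix along which the images
of some $k$ positions remain distinct forever. Let $F'_k$ require in
addition that the suffix mark none of these positions. Images that coincide
once coincide forever. So a position that is marked infinitely often never
merges with one that is never marked. If no position is marked infinitely
often by any suffix, then any $k$ images are eventually unmarked. Therefore
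$\sK_n=\bigcup_{k=1}^n(F_k\setminus F'_k)$. As in Theorem~\ref{thm:decup},
the complements of $F_k$ and $F'_k$ are almost-sure semantics of automata
with one waiting state, one state for each $k$-element subset of $[n]$, and
a sink. Thus components with at most $\binom nr+2$ states suffice.
\end{rem}

\section{Conclusions}
\label{sec:conc}

We have determined, up to polynomial factors, the worst-case cost of two
constructions on PBAs over four or more letters. Decomposing the probable
semantics into almost-sure languages takes components with $2^n$ states, and
allowing more components does not lower this cost. Complementation takes
$3^n$ states. Hierarchical automata with two ranks already attain both
bounds.

Gaps of order $\sqrt n$ and $n^{3/2}$ remain between the lower and upper
bounds. It would also be interesting to know whether
Theorem~\ref{thm:declow} holds when a component may accept with probability
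at least an arbitrary cutpoint. Such languages are still $G_\delta$
sets~\cite[Lemma~3.2]{CSV11}, but our choice of prefix controls only whether
a probability is zero.

\end{document}
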